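# The Exact Rate of Convergence in the Multivariate Bernstein Polynomial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a density on $[0,1]^d$ is estimated by maximum likelihood in the Bernstein polynomial model, a finite mixture of products of beta densities. Wang and Guan stated the rate $\log n/n$ in mean $\chi^2$-divergence for densities that the model of degree $m$ approximates with relative error $O(m^{-k/2})$. We show that no estimator has this rate, and that the minimax rate under their assumption is exactly $\{(\log n)^{d/2}/n\}^{2k/(2k+d)}$. With degrees chosen from the data, the maximum likelihood estimator attains it in Hellinger and integrated squared error, and in mean $\chi^2$-divergence if the density is bounded away from zero. A clipped version attains it in mean $\chi^2$-divergence on the whole class. These results follow from a sharp oracle inequality that holds for every density, every degree and every sample size. The same estimator has the minimax rate on anisotropic Hölder classes with no logarithmic loss, the rate $(\log n)^d/n$ for positive analytic densities, and the rate $1/n$ when the model is correct.

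## 1. Introduction

Likelihood methods for a density with bounded support need a model that is both flexible and easy to fit. Mixtures of the beta densities in the Bernstein basis are a natural choice. They respect the support, and the log-likelihood is concave in the weights. Vitale [1] and Tenbusch [2] obtained the weights from the empirical distribution. Guan [3] estimated them by maximum likelihood, and Wang and Guan [4] extended this to $d$ dimensions.

The main theorem of [4] concerns densities that the model of degree $m$ approximates with relative error $O(m^{-k/2})$. An extension of a theorem of Lorentz [5] shows that positive Hölder densities of order $k$ have this property, and so do many densities that vanish on the boundary. The theorem asserts that the mean $\chi^2$-divergence is at most $\log n/n$. Its proof applies limit theorems at a fixed weight vector, whereas bounds uniform over a simplex of growing dimension are required. We shall see that the assertion fails for every estimator. It remains to find the true rate, and to decide whether maximum likelihood attains it.

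The established rates for this model do not answer these questions. For positive, twice differentiable densities on $[0,1]$, Ghosal [6] obtained the squared Hellinger rate $n^{-2/3}$, up to logarithms, for posteriors and for a sieve maximum likelihood estimator. The minimax rate there is $n^{-4/5}$. Kruijer and van der Vaart [7] came within logarithms of the minimax rate for smoothness at most one by coarsening the model. Rousseau [8] did so for every smoothness, with a prior on general univariate beta mixtures.

For mixtures of $K$ known densities, Compton et al. [9] constructed estimators with the optimal worst-case risk $K/n$. Here $K\asymp m^d$, and balancing $K/n$ against $m^{-k}$ gives only $n^{-k/(k+d)}$. For Gaussian mixtures with a fixed kernel, Wang and Li [10] proved the sharp Hellinger rate of the maximum likelihood estimator, extending univariate work of Hundrieser and Manole. Han et al. [11] proved local Hellinger bounds for univariate Gaussian and Poisson mixtures.

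We show that the Bernstein model has effective dimension of order $\min(m,\sqrt{m\log n})^d$, and that maximum likelihood pays for this dimension and nothing more, whatever the true density. This gives the exact rate under the assumption of [4], including its logarithmic factor. It also supplies a penalty for choosing the degrees and a rate for analytic densities, two problems raised in [4].

Two ingredients come from earlier work. The scale $\sqrt{m\log n}$ appears in the study of binomial mixtures by Vinayak et al. [12], where it comes from a bound on the Bernstein coefficients of Chebyshev polynomials. Ratio covers of Hellinger balls are due to [9], and we use them to control the likelihood without a lower bound on the density. To pass from Hellinger distance to stronger losses, we prove that for every data set the estimator is dominated pointwise by a smoothed histogram.

Section 2 defines the estimators and Section 3 states the results. Section 4 applies them to the test densities of [4], and Section 5 contains closing comments. All proofs are in the Appendices.

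## 2. Methodology

### 2.1. Notations

Bold letters denote $d$-vectors, and $|\boldsymbol a|=\sum_j|a_j|$. Degrees $\boldsymbol m$ have positive integer entries, and $m_0=\min_jm_j$. Put
$$b_{mi}(t)=\binom mi t^i(1-t)^{m-i},\qquad \beta_{mi}=(m+1)b_{mi},$$
and let $b_{\boldsymbol m\boldsymbol i}$ and $\beta_{\boldsymbol m\boldsymbol i}$ be the products over the coordinates. The *Bernstein coefficients* of $P=\sum c_{\boldsymbol i}b_{\boldsymbol m\boldsymbol i}$ in degree $\boldsymbol m$ are the $c_{\boldsymbol i}$.

The sample $\boldsymbol x_1,\dots,\boldsymbol x_n$, $n\ge3$, is drawn from a density $f$ on $[0,1]^d$. We write $F\varphi=\int\varphi f$ and $F_n\varphi=n^{-1}\sum_i\varphi(\boldsymbol x_i)$. For $g\ge0$ let
$$H^2(g)=\int(\sqrt g-\sqrt f)^2,\qquad D^2(g)=\int\frac{(g-f)^2}{f},\qquad \mathrm{KL}(g)=\int f\log\frac fg .$$
Also $\mathrm{MISE}(\hat f)=\mathrm E\|\hat f-f\|_2^2$. The *three losses* are $H^2(g)$, $\|g-f\|_2^2$ and $D^2(g)$.

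A function is *Hölder of order $\boldsymbol s$* if, in each variable $t_j$ and uniformly in the others, it has bounded derivatives up to order $r_j=\lceil s_j\rceil-1$, the last being $(s_j-r_j)$-Hölder continuous. The corresponding norm is $\|\cdot\|_{\boldsymbol s}$.

### 2.2. Maximum Approximate Bernstein Likelihood Estimation

Let $\mathcal F_{\boldsymbol m}$ be the set of mixtures $\sum_{\boldsymbol i}p(\boldsymbol i)\beta_{\boldsymbol m\boldsymbol i}$, which have $K=\prod_j(m_j+1)$ components. Products of polynomials with nonnegative Bernstein coefficients again have nonnegative coefficients, the degrees being added. In particular the sets $\mathcal F_{\boldsymbol m}$ increase with $\boldsymbol m$.

The maximum approximate Bernstein likelihood estimator (MABLE) of [4] is any measurable maximizer $\hat f_{\boldsymbol m}$ of $\ell(g)=nF_n\log g$ over $\mathcal F_{\boldsymbol m}$.

### 2.3. Optimal Degrees

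Define the effective dimension
$$V_n(\boldsymbol m)=\prod_{j=1}^d\min\{m_j,\sqrt{m_j\log n}\}.$$
Let $\mathfrak M_n=\{\boldsymbol m:V_n(\boldsymbol m)\le n/\log^2n\}$, a finite nonempty set. We select
$$\hat{\boldsymbol m}\in\arg\max_{\boldsymbol m\in\mathfrak M_n}\{\ell(\hat f_{\boldsymbol m})-\kappa V_n(\boldsymbol m)\},\qquad \hat f_{\mathrm B}=\hat f_{\hat{\boldsymbol m}} .\tag{1}$$
Throughout, $\kappa\ge\kappa_d$ is fixed. The constant $\kappa_d$ depends only on $d$ and is defined in Appendix C.

### 2.4. Densities Vanishing on the Boundary

The $\chi^2$-divergence heavily penalizes mass placed where $f$ is small. The following step guards against this without knowledge of the zeros of $f$.

Let $\lambda_n=\lceil\log n\rceil$. Divide $\{\boldsymbol t:\max_j|\operatorname{logit}t_j|\le\lambda_n\}$ into $(2\lambda_n^2)^d$ boxes of side $1/\lambda_n$ on the logit scale. Let $\check h=F_n(Q)/|Q|$ on each box $Q$, where $|Q|$ is its volume, and let $\check h=0$ elsewhere.

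For an estimator $\hat f$, put $f^\circ=\min(\hat f,18\check h)$. The *clipped estimator* $\hat f^{\mathrm c}$ is $f^\circ/\int f^\circ$ if $\int f^\circ\ge1/2$. Otherwise it is the uniform density on $[1/4,3/4]^d$.

## 3. Asymptotic Results

We begin with the assumption of [4], with its constants named.

**(A.1)** There are $k>0$, $\Lambda>0$ and $m_*$ such that, whenever $m_0\ge m_*$, some $g\in\mathcal F_{\boldsymbol m}$ satisfies $|g-f|\le\Lambda m_0^{-k/2}f$ on $(0,1)^d$.

Let $\mathcal A=\mathcal A(k,\Lambda,m_*)$ be the class of these densities. The next lemma sharpens the sufficient condition of [4] by a logarithmic factor and allows anisotropy.

**Lemma 3.1.** *Let $f=f_0q$, where $f_0$ is Hölder of order $\boldsymbol s$, $\inf f_0>0$, and $q$ is a polynomial with nonnegative Bernstein coefficients. There is a constant $C$ such that, for all large $U$ and all $\boldsymbol m$ with $m_j\ge CU^{2/s_j}/\log U$ for each $j$, some $g\in\mathcal F_{\boldsymbol m}$ satisfies $|g-f|\le CU^{-1}f$. In particular, if all $s_j=k$, then (A.1) holds even with $(m_0\log m_0)^{-k/2}$ in place of $m_0^{-k/2}$.*

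Our main theorem gives the exact rate under (A.1).

**Theorem 3.2.** *Let $d\ge1$, $k>0$ and*
$$r_n=\Big\{\frac{(\log n)^{d/2}}{n}\Big\}^{2k/(2k+d)} .$$
*There are constants $0<c<C$, depending only on $d,k,\Lambda,m_*$ and $\kappa$, with the following properties.*

*(i) Let $\hat f$ be either $\hat f_{\mathrm B}$, or $\hat f_{\boldsymbol m}$ with all $m_j=\lceil r_n^{-1/k}\rceil$. For large $n$,*
$$\sup_{f\in\mathcal A}\big\{\mathrm EH^2(\hat f)+\mathrm{MISE}(\hat f)+\mathrm ED^2(\hat f^{\mathrm c})\big\}\le Cr_n .$$
*For each $f\in\mathcal A$, $H^2(\hat f)+\|\hat f-f\|_2^2=O(r_n)$ almost surely. If also $\inf f>0$, then $D^2(\hat f)=O(r_n)$ in mean and almost surely.*

*(ii) Let $\mathcal L$ be any of the three losses, let $\tilde f_n\ge0$ be any sequence of estimators, and let $\mathcal A'=\{f\in\mathcal A:1/2\le f\le3/2\}$. For large $n$,*
$$\sup_{f\in\mathcal A'}\Pr\{\mathcal L(\tilde f_n)\ge cr_n\}\ge1/8 .$$
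*Moreover, a single $f\in\mathcal A'$ satisfies $\limsup_n\Pr\{\mathcal L(\tilde f_n)\ge cr_n\}\ge1/8$.*

*(iii) If $f>0$ almost everywhere and $\int1/f=\infty$, then $\mathrm ED^2(\hat f_{\boldsymbol m})=\infty$ for all $n$ and $\boldsymbol m$.*

**Remark 1.** Since $nr_n/\log n\to\infty$, part (ii) disproves both the almost sure and the mean assertions of [4, Theorem 3.2]. It does so at a fixed density, for every $k$ and $d$ and every choice of degrees.

Part (iii) is a separate obstruction. It applies to the densities $f_0\prod_jt_j^{a_j}(1-t_j)^{b_j}$ of [4, Lemma 3.1] as soon as one of the integer exponents is positive. So the MABLE must be modified if its mean $\chi^2$-divergence is to be finite on all of $\mathcal A$.

The upper bounds come from an inequality that needs no smoothness assumption.

**Theorem 3.3.** *Let $f$ be any density on $[0,1]^d$, let $n\ge3$, and put*
$$R_n(\boldsymbol m)=\inf_{g\in\mathcal F_{\boldsymbol m}}\mathrm{KL}(g)+\frac{V_n(\boldsymbol m)}n .$$

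*(i) For every $\boldsymbol m$, with $C_d$ depending only on $d$,*
$$\mathrm EH^2(\hat f_{\boldsymbol m})\le C_dR_n(\boldsymbol m),\qquad \mathrm{MISE}(\hat f_{\boldsymbol m})\le C_d\|f\|_\infty R_n(\boldsymbol m),\qquad \mathrm ED^2(\hat f_{\boldsymbol m})\le C_d\frac{\|f\|_\infty}{\inf f}R_n(\boldsymbol m).$$

*(ii) The same bounds hold for $\hat f_{\mathrm B}$, with $\kappa\min_{\boldsymbol m\in\mathfrak M_n}R_n(\boldsymbol m)$ in place of $R_n(\boldsymbol m)$.*

*(iii) Let $0<\epsilon<1$, $n\ge n_0(d,\epsilon)$ and $V_n(\boldsymbol m)\le n^{1-\epsilon}$. For each of the three losses, the minimax risk over $\{f\in\mathcal F_{\boldsymbol m}:1/2\le f\le3/2\}$ is at least $c(d,\epsilon)V_n(\boldsymbol m)/n$.*

**Remark 2.** By part (iii), the order of $V_n(\boldsymbol m)$ cannot be reduced at any degree in the stated range. Part (i) allows $K$ to be much larger than $n$. This matters, because the optimal degrees in Theorem 3.2 have $K/n\to\infty$ when $k<d/2$.

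**Theorem 3.4.** *Let $f=f_0q$, where $\inf f_0>0$ and $q$ is a polynomial with nonnegative Bernstein coefficients. Then $\mathrm EH^2(\hat f_{\mathrm B})$ and $\mathrm{MISE}(\hat f_{\mathrm B})$ are*

*(i) $O(n^{-2\bar s/(2\bar s+d)})$ if $f_0$ is Hölder of order $\boldsymbol s$, where $d/\bar s=\sum_j1/s_j$;*

*(ii) $O((\log n)^d/n)$ if $f_0$ is analytic in a complex neighbourhood of $[0,1]^d$;*

*(iii) $O(1/n)$ if $f_0$ is constant, that is, if $f$ belongs to some $\mathcal F_{\boldsymbol m}$.*

*If $\inf f>0$, the same rates hold for $\mathrm ED^2(\hat f_{\mathrm B})$. In all cases they hold for $\mathrm ED^2(\hat f_{\mathrm B}^{\mathrm c})$ after adding $O((\log n)^{2d}/n)$.*

**Remark 3.** The rate in (i) is the classical minimax rate for anisotropic Hölder classes (see [13]). The logarithm gained in Lemma 3.1 cancels the one in $V_n$. By Theorem 3.2(ii), the class $\mathcal A$ is harder than a Hölder class of order $k$ by exactly the factor $(\log n)^{kd/(2k+d)}$.

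**Remark 4.** Parts (ii) and (iii) describe cases in which a nearly parametric rate does hold. The rate $\log n/n$ is valid for positive analytic densities when $d=1$. Inside the model the logarithm disappears in every dimension, although the true degree is unknown.

## 4. Examples

Four bivariate densities were simulated in [4].

Two are the product of the beta$(7,7)$ and beta$(5,5)$ densities, which lies in $\mathcal F_{(12,8)}$, and $4.5(t_1^8+t_2^8)$, which lies in $\mathcal F_{(8,8)}$. For both, $\mathrm{MISE}(\hat f_{\mathrm B})=O(1/n)$. Both have $\int1/f=\infty$, so the MABLE has infinite mean $\chi^2$-divergence at every degree, while $\mathrm ED^2(\hat f_{\mathrm B}^{\mathrm c})=O((\log n)^4/n)$.

The other two are a normal density and a normal mixture. Conditioned on the unit square, they are positive and analytic. All three risks of $\hat f_{\mathrm B}$ are therefore $O((\log n)^2/n)$.

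## 5. Concluding Remarks

The nonnegativity of the weights regularizes the Bernstein model. For $m\ge\log n$, its $(m+1)^d$ weights cost only as much as about $(m\log n)^{d/2}$ free parameters. This is why the penalty in (1) is smaller in order than one that counts weights.

We have not optimized $\kappa_d$, and a practical value would need calibration. Our results do not cover the change-point rule of [3, 4] for choosing the degrees.

# Appendices

## Appendix A. Mathematical Preparation

Constants $c$ and $C$ may change from line to line. In Appendices A and C they depend only on $d$ unless stated otherwise. We use three classical results.

*Jackson's theorem* [14]. Let $h$ be Hölder of order $\boldsymbol s$ and let $\Lambda_0=C(d,\boldsymbol s)\|h\|_{\boldsymbol s}$. For each $u\ge1$ there is a polynomial $P_u$ with
$$\deg_{t_j}P_u\le u^{1/s_j}\ \ (1\le j\le d),\qquad\|h-P_u\|_\infty\le\Lambda_0/u.\tag{2}$$

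*Bernstein's growth inequality* [14]. A polynomial of degree at most $N$ satisfies $|P(z)|\le e^{N\eta}\max_{[0,1]}|P|$ for complex $z$, where $\eta\ge0$ and $\cosh\eta=|z|+|1-z|$.

*Bousquet's inequality* [15]. Let $Z=\sup_\varphi(F_n-F)\varphi$ over a countable class with $|\varphi|\le B$ and $F\varphi^2\le\sigma^2$. With probability at least $1-e^{-t}$,
$$Z\le2\mathrm EZ+\sigma\sqrt{2t/n}+3Bt/n.\tag{3}$$
All suprema below can be restricted to countable dense subsets.

We also use an elementary normalization. Suppose $P$ has nonnegative Bernstein coefficients in degree $\boldsymbol m$, and $|P-f|\le\varepsilon f$ with $\varepsilon\le1/8$. Then $g=P/\int P$ lies in $\mathcal F_{\boldsymbol m}$, and
$$|g-f|\le4\varepsilon f,\qquad\mathrm{KL}(g)\le\int(f-g)^2/g\le32\varepsilon^2.\tag{4}$$

The first lemma is a relative of [12, Lemma 4.4]. We need a form with no factor growing with $m$.

**Lemma A.1.** *If $P$ has degree at most $N_j\le m_j$ in $t_j$ for each $j$, then its Bernstein coefficients in degree $\boldsymbol m$ satisfy*
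$$|c_{\boldsymbol i}-P(\boldsymbol i/\boldsymbol m)|\le\|P\|_\infty\Big\{\exp\Big(21\sum_jN_j^2/m_j\Big)-1\Big\}.$$

*Proof.* Let $d=1$. The difference vanishes if $N=0$ or $i\in\{0,m\}$. Otherwise put $y=i/m$ and $\sigma^2=y(1-y)$, and define $e_r$ by
$$\sum_re_rw^r=\{1+(1-y)w\}^i(1-yw)^{m-i}.$$
The identity
$$\sum_lb_{ml}(t)\{1+(1-y)w\}^l(1-yw)^{m-l}=\{1+(t-y)w\}^m$$
shows that the $i$th Bernstein coefficient of $(t-y)^r$ is $e_r/\binom mr$. Here $e_0=1$ and $e_1=0$.

Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, the generating function has modulus at most $\exp(m\sigma^2|w|^2/2)$. Cauchy's estimate on $|w|^2=r/(m\sigma^2)$ and the bound $\binom mr\ge(m/r)^r$ give
$$|e_r|\Big/\binom mr\le(er\sigma^2/m)^{r/2}.$$

Next, $|y+w|\le y+\operatorname{Re}w+|w|^2/(2y)$, and similarly for $1-y-w$. Hence $|y+w|+|1-y-w|\le1+|w|^2/(2\sigma^2)$, and the growth inequality gives $|P(y+w)|\le\|P\|_\infty e^{N|w|/\sigma}$. Cauchy's estimate on $|w|=r\sigma/N$ yields
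$$|P^{(r)}(y)|/r!\le\|P\|_\infty\{eN/(r\sigma)\}^r.$$

Expanding $P$ about $y$ and writing $a=e^3N^2/m\le21N^2/m$, we obtain
$$|c_i-P(y)|\le\|P\|_\infty\sum_{r\ge2}(a/r)^{r/2}.$$
If $a\le1$, the sum is at most $a\sum_{r\ge2}r^{-r/2}\le a$. If $a>1$, its $r$th term is at most $2^{-r}e^{2a/e}$, so the sum is at most $e^a/2$. In both cases it is at most $e^a-1$.

For general $d$, the coefficient functional in variable $j$ is a point evaluation plus a functional of norm at most $\exp(21N_j^2/m_j)-1$. Apply these one variable at a time and expand the product. ∎

**Lemma A.2.** *There are $\gamma>0$ and $U_0$, depending only on $d$ and $\boldsymbol s$, with the following property. Suppose that $0<\delta\le h\le\Lambda_0$ and that (2) holds for all $u\ge1$. If $U\ge U_0$, $\Lambda_0/\delta\le U^\gamma$ and $m_j\ge84d\,U^{2/s_j}/\log U$ for each $j$, then $P_U$ has positive Bernstein coefficients in degree $\boldsymbol m$.*

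*Proof.* Let $s^*=\max_js_j$ and $\gamma=\frac12\min(1/4,1/s^*)$. For large $U$ we have $U^{1/s_j}\le m_j$. Apply Lemma A.1 separately to $P_{\sqrt U}$ and $P_U-P_{\sqrt U}$. Their norms are at most $2\Lambda_0$ and $2\Lambda_0U^{-1/2}$. The exponents in the lemma are at most $\frac14U^{-1/s^*}\log U$ and $\frac14\log U$, respectively. For large $U$, the coefficients of $P_U$ therefore satisfy
$$|c_{\boldsymbol i}-h(\boldsymbol i/\boldsymbol m)|\le\Lambda_0\{U^{-1/s^*}\log U+2U^{-1/4}+U^{-1}\}<\Lambda_0U^{-\gamma}\le\delta.\qquad∎$$

The next lemma measures the size of the model in two ways. Its last step is the ratio covering theorem of [9], for which we include a short proof.

**Lemma A.3.** *Let $V=V_n(\boldsymbol m)\le n$ and $A=2e^{4d}$.*

*(i) There is a linear space of dimension at most $CV$ that lies within uniform distance $n^{-2}$ of every $g\in\mathcal F_{\boldsymbol m}$.*

*(ii) Every nonempty compact convex $\mathcal G\subset\mathcal F_{\boldsymbol m}$ has a subset $\mathcal N$ of at most $e^{CV}$ elements such that each $g\in\mathcal G$ satisfies $g\le Ag'+1/n$ for some $g'\in\mathcal N$.*

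*Proof.* Put $L=(2d+6)\log n$. Note that $L\ge8$ and $\prod_jm_j\le V^2\le n^2$.

(i) For $t=\sin^2(\theta/2)$ with $\theta$ complex, $|t|+|1-t|=\cosh(\operatorname{Im}\theta)$. Hence $|b_{mi}(t)|\le\exp\{m(\operatorname{Im}\theta)^2/2\}$. As a function of $\theta$, $b_{mi}$ is an even trigonometric polynomial of degree $m$. Shifting the contour to $|\operatorname{Im}\theta|=|l|/m$ bounds its $l$th Fourier coefficient by $e^{-l^2/(2m)}$.

Delete from $\beta_{\boldsymbol m\boldsymbol i}$ all terms with some $|l_j|>\sqrt{2m_jL}$. The error is at most
$$K\prod_j(2m_j+1)e^{-L}\le6^dn^4e^{-L}\le n^{-2}.$$
The remaining terms lie in a fixed space of dimension at most $\prod_j\{1+\min(m_j,\sqrt{2m_jL})\}\le CV$.

(ii) We first group the indices in one coordinate. Put $s_i=\min(i,m-i)$ and $y=i/m$. Suppose that $s_i\ge11L$ and $b_{mi}(x)>e^{-L}$. With $u=\operatorname{logit}x-\operatorname{logit}y$,
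$$b_{mi}(x)=b_{mi}(y)e^{-m\Phi(u)},\qquad\Phi(u)=\log(1-y+ye^u)-yu.$$
We have $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)\ge y(1-y)e^{-|u|}$. Thus $m\Phi(u)\ge s_iu^2/11$ for $|u|\le1$. Since $m\Phi(u)<L$, convexity gives $|u|\le\sqrt{11L/s_i}$. Also
$$\log\frac{b_{m,l+1}(x)}{b_{ml}(x)}=u+\log\frac i{l+1}+\log\frac{m-l}{m-i}.$$
For $|i'-i|\le\sqrt{s_i/L}$, summing over $l$ gives
$$\Big|\log\frac{b_{mi'}(x)}{b_{mi}(x)}\Big|\le|i'-i|\Big(|u|+\frac{4|i'-i|}{s_i}\Big)\le\sqrt{11}+\frac4L\le4.\tag{5}$$

Make each index with $s_i<11L$ a block by itself. There are at most $\min(m+1,22L+2)$ such blocks. For each $s=11\cdot2^\nu L\le m/2$, $\nu\ge0$, cut $\{i:s\le s_i<2s\}$ into at most $C\sqrt{sL}$ blocks of diameter at most $\sqrt{s/L}$. Blocks of this second kind occur only if $m\ge22L$. The total number is therefore at most $C\min(m,\sqrt{mL})$.

Taking products over the coordinates gives $J\le CV$ blocks. If $\boldsymbol i$ and $\boldsymbol i'$ share a block, then
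$$\beta_{\boldsymbol m\boldsymbol i}\le e^{4d}\beta_{\boldsymbol m\boldsymbol i'}+1/n.\tag{6}$$
Indeed, at a given point either all factors $b_{m_ji_j}$ exceed $e^{-L}$, and (5) applies wherever $i_j\ne i_j'$, or else $\beta_{\boldsymbol m\boldsymbol i}\le Ke^{-L}\le1/n$.

Let $q_B(g)$ be the total weight that $g$ gives to block $B$. It is a linear function of $g$. Discard the blocks for which $q_B$ vanishes on $\mathcal G$, and let $g_0$ maximize $\prod_Bq_B$ over $\mathcal G$. The maximum is positive by convexity. Differentiating along the segment from $g_0$ to $g$ gives $\sum_Bq_B(g)/q_B(g_0)\le J$ for all $g\in\mathcal G$.

The integer vector $(\lfloor q_B(g)/q_B(g_0)\rfloor)_B$ therefore takes at most $\binom{2J}J\le4^J$ values. For each value choose a representative $g_1\in\mathcal G$, and put $g'=(g_0+g_1)/2$ in $\mathcal N$. Every $g$ with that value has $q_B(g)\le q_B(g_1)+q_B(g_0)=2q_B(g')$ for all $B$. Now (6) gives $g\le Ag'+1/n$. ∎

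The last lemma is deterministic. Let $\tau(x)=(2/\pi)\arcsin\sqrt x$. In coordinate $j$, divide $[0,1]$ into $\mu=\lceil\sqrt{m_j}\rceil$ intervals $I_1,\dots,I_\mu$ of equal length on the $\tau$ scale. Their lengths are
$$|I_a|=\sin\frac\pi{2\mu}\,\sin\frac{\pi(2a-1)}{2\mu}\asymp\frac{\min(a,\mu+1-a)}{\mu^2}.\tag{7}$$
Let $Q_{\boldsymbol a}$ be the product cells, and put $W=W(\boldsymbol m)=\prod_j\sqrt{m_j}\le V_n(\boldsymbol m)$. There are at most $2^dW$ cells, and
$$|Q_{\boldsymbol a}|\ge cW^{-2},\qquad|Q_{\boldsymbol a}|\le C(1+|\boldsymbol a-\boldsymbol b|)^d|Q_{\boldsymbol b}|.\tag{8}$$
Define
$$\hat h_{\boldsymbol a}=\frac{F_n(Q_{\boldsymbol a})}{|Q_{\boldsymbol a}|},\qquad h_{\boldsymbol a}=\frac{F(Q_{\boldsymbol a})}{|Q_{\boldsymbol a}|},\qquad\Delta_{\boldsymbol m}^2=\sum_{\boldsymbol a}|Q_{\boldsymbol a}|(\hat h_{\boldsymbol a}-h_{\boldsymbol a})^2.$$

**Lemma A.4.** *For every $\boldsymbol m$ and every data set in $(0,1)^d$,*
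$$\hat f_{\boldsymbol m}(\boldsymbol x)\le C\sum_{\boldsymbol b}e^{-|\boldsymbol a-\boldsymbol b|}\hat h_{\boldsymbol b},\qquad\boldsymbol x\in Q_{\boldsymbol a}.\tag{9}$$
*Consequently,*
$$\|\hat f_{\boldsymbol m}-f\|_2^2\le C\{\|f\|_\infty H^2(\hat f_{\boldsymbol m})+\Delta_{\boldsymbol m}^2\}.\tag{10}$$

*Proof.* Write $\hat f=\sum\hat p(\boldsymbol i)\beta_{\boldsymbol m\boldsymbol i}$. The first-order conditions for a mixture likelihood [16] say that $F_n(\beta_{\boldsymbol m\boldsymbol l}/\hat f)\le1$ for all $\boldsymbol l$, with equality if $\hat p(\boldsymbol l)>0$. So when $\hat p(\boldsymbol i)>0$, the measure $d\nu_{\boldsymbol i}=(\beta_{\boldsymbol m\boldsymbol i}/\hat f)\,dF_n$ is a probability measure, and
$$\sum_{\boldsymbol i}\hat p(\boldsymbol i)\nu_{\boldsymbol i}=F_n,\qquad\int\frac{\beta_{\boldsymbol m\boldsymbol l}}{\beta_{\boldsymbol m\boldsymbol i}}\,d\nu_{\boldsymbol i}\le1.\tag{11}$$

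We show that $\nu_{\boldsymbol i}$ is concentrated near $\boldsymbol i/\boldsymbol m$. Fix a coordinate, drop its subscript, and put $y=i/m$. Changing that coordinate of $\boldsymbol i$ by $\pm1$ in (11) gives
$$(m-i)\int\frac{d\nu_{\boldsymbol i}}{1-x}\le m+1,\qquad i\int\frac{d\nu_{\boldsymbol i}}x\le m+1.$$
The first inequality is trivial if $i=m$, and the second if $i=0$. Therefore
$$\int\frac{(x-y)^2}{x(1-x)}\,d\nu_{\boldsymbol i}=\int\Big\{\frac{y^2}x+\frac{(1-y)^2}{1-x}\Big\}d\nu_{\boldsymbol i}-1\le\frac1m.$$
Write $x=\sin^2\theta$ and $y=\sin^2\vartheta$ with angles in $[0,\pi/2]$. Then $x-y=\sin(\theta-\vartheta)\sin(\theta+\vartheta)$, and
$$\sin(\theta+\vartheta)=\sqrt{x(1-y)}+\sqrt{y(1-x)}\ge\sqrt{x(1-x)}.$$
Hence $\{\tau(x)-\tau(y)\}^2\le\sin^2(\theta-\vartheta)\le(x-y)^2/\{x(1-x)\}$.

By Markov's inequality, $\nu_{\boldsymbol i}$ gives mass at least $1/2$ to the set where $\sum_jm_j\{\tau(x_j)-\tau(i_j/m_j)\}^2\le2d$. The first identity in (11) now yields, for every cell $Q_{\boldsymbol a'}$,
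$$\sum_{\boldsymbol i/\boldsymbol m\in Q_{\boldsymbol a'}}\hat p(\boldsymbol i)\le2\sum_{|\boldsymbol b-\boldsymbol a'|\le C}F_n(Q_{\boldsymbol b}).\tag{12}$$

The weighted arithmetic–geometric mean inequality gives
$$\frac{b_{mi}(x)}{b_{mi}(y)}\le\big\{\sqrt{xy}+\sqrt{(1-x)(1-y)}\big\}^{2m}=\cos^{2m}(\theta-\vartheta)\le e^{-m\{\tau(x)-\tau(y)\}^2}.$$
Stirling's formula gives $b_{mi}(y)\le C\{1+my(1-y)\}^{-1/2}$. Also $\sqrt{y(1-y)}\ge\min\{\tau(y),1-\tau(y)\}$. With (7), these bounds show that
$$\beta_{mi}(x)\le C|I_{a'}|^{-1}e^{-|a-a'|},\qquad x\in I_a,\ y\in I_{a'}.$$
Multiply over the coordinates and use (12) and (8). This proves (9).

Let $M=\|f\|_\infty$. By (9), $\hat f\le C_1M+G$ for some constant $C_1\ge1$, where $G=C\sum_{\boldsymbol b}e^{-|\boldsymbol a-\boldsymbol b|}|\hat h_{\boldsymbol b}-h_{\boldsymbol b}|$ on $Q_{\boldsymbol a}$. The Cauchy–Schwarz inequality and (8) give $\int G^2\le C\Delta_{\boldsymbol m}^2$. Where $\hat f\le2C_1M$, we have $(\hat f-f)^2\le CM(\sqrt{\hat f}-\sqrt f)^2$. Elsewhere $0\le\hat f-f\le2G$. Integration proves (10). ∎

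## Appendix B. Proof of Lemma 3.1

Apply (2) and Lemma A.2 to $h=f_0$. For large $U$, the polynomial $P_U$ has positive Bernstein coefficients in the degrees $\lceil84d\,U^{2/s_j}/\log U\rceil$. After the fixed degrees of the Bernstein representation of $q$ are added, $P_Uq$ has nonnegative coefficients. Moreover $|P_Uq-f|\le CU^{-1}f$, because $\inf f_0>0$. Now apply (4).

For the last assertion, take $U=(cm_0\log m_0)^{k/2}$ with $c$ small. ∎

## Appendix C. Proof of Theorem 3.3

### C.1. A uniform likelihood inequality

**Lemma C.1.** *There is a constant $C_0=C_0(d)$ with the following property. For every density $f$, every $\boldsymbol m$ with $V=V_n(\boldsymbol m)\le n$ and every $t\ge0$, with probability at least $1-e^{-t}$,*
$$nF_n\log(g/f)\le-\frac n{12}H^2(g)+C_0(V+t)\qquad\text{for all }g\in\mathcal F_{\boldsymbol m}.$$

*Proof.* We use the standard devices of averaging $g$ with $f$ and of peeling [17]. Put
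$$\rho(g)=H^2\Big(\frac{g+f}2\Big),\qquad\psi(z)=\sqrt{\frac{1+z}2}-1.$$
The function $\rho$ is convex and continuous, and $H^2(g)\le(2+\sqrt2)^2\rho(g)\le12\rho(g)$. On $[0,\infty)$, the function $\psi$ is 1-Lipschitz and satisfies $\psi\ge-1$ and $\log z\le4\psi(z)$. Also
$$F\psi(g/f)=-\rho(g)/2,\qquad F\psi^2(g/f)\le\rho(g).$$

We claim that there are $C_2$ and $c_2>0$ such that, if $nr^2\ge C_2V$, then with probability at least $1-e^{-c_2nr^2}$,
$$F_n\log(g/f)\le-2\rho(g)+r^2/2\quad\text{for all }g\in\mathcal G=\{g\in\mathcal F_{\boldsymbol m}:\rho(g)\le r^2\}.\tag{13}$$
We may assume that $\mathcal G$ is nonempty. Take $\mathcal N$ from Lemma A.3(ii), fix $g'\in\mathcal N$, and let $\mathcal G'=\{g\in\mathcal G:g\le Ag'+1/n\}$. For a constant $T\ge7$ chosen below, define
$$S=\{g'>Tf\}\cup\{f<1/n\},\qquad Y=\{(Ag'+1/n)/f\}^{1/2}1_S .$$
We take $C_2\ge T$, so that $1/n\le r^2/T$.

*The contribution of $S$.* Where $g'>Tf$, we have $g'\le8\{\sqrt{(g'+f)/2}-\sqrt f\}^2$. On the rest of $S$, $f<1/n$ and $g'\le T/n$. Hence
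$$F(S)\le9r^2/T,\qquad\int_S(Ag'+1/n)\le10Ar^2 .$$
The Cauchy–Schwarz inequality gives $FY\le10r^2\sqrt{A/T}$. Fix $T=T(d)$ so large that $4F(S)+2FY\le r^2/4$.

Since $\mathrm E\prod_i\{1+Y(\boldsymbol x_i)\}\le e^{nFY}$, Markov's inequality shows that
$$F_n\log(1+Y)\le FY+r^2/16\tag{14}$$
except with probability at most $e^{-nr^2/16}$.

*The contribution of $S^c$.* Let $Z=\sup_{g\in\mathcal G'}(F_n-F)\{\psi(g/f)1_{S^c}\}$ and $u_g=(g/f-1)1_{S^c}$. On $S^c$ we have $g/f\le AT+1$. Thus $\psi(g/f)1_{S^c}=\psi(1+u_g)$ is bounded by a constant, and $|u_g|\le C|\psi(g/f)|$. In particular $Fu_g^2\le Cr^2$.

Since $f\ge1/n$ on $S^c$, Lemma A.3(i) places each $u_g$ within uniform distance $1/n$ of one fixed subspace of $L^2(F)$ of dimension at most $CV$. The approximants have $L^2(F)$ norm at most $Cr$.

Let $\varepsilon_i$ be independent random signs. Over a centred ball of radius $R$ in a $J$-dimensional subspace of $L^2(F)$, expansion in an orthonormal basis gives $\mathrm E\sup_un^{-1}\sum_i\varepsilon_iu(\boldsymbol x_i)\le R\sqrt{J/n}$. Symmetrization and contraction [18] therefore yield
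$$\mathrm EZ\le2\,\mathrm E\sup_{g\in\mathcal G'}\frac1n\sum_i\varepsilon_iu_g(\boldsymbol x_i)\le Cr\sqrt{V/n}.$$
Apply (3) with $\sigma=r$ and $t=c_3nr^2$. If $c_3\le1/16$ is small and $C_2$ is large, then
$$Z\le r^2/32\tag{15}$$
except with probability at most $e^{-c_3nr^2}$.

*Combining the two.* On $S$ we have $\log(g/f)\le2\log(1+Y)$. So (14) and (15) imply, for all $g\in\mathcal G'$,
$$F_n\log(g/f)\le-2\rho(g)+4F(S)+4Z+2F_n\log(1+Y)\le-2\rho(g)+r^2/2.$$
A union bound over the at most $e^{CV}$ elements of $\mathcal N$ proves (13), with $c_2=c_3/2$ and $C_2$ large.

Finally, let $nr_0^2=C_2V+(t+1)/c_2$, and apply (13) with $r^2=2^\nu r_0^2$ for all $\nu\ge0$. The failure probabilities sum to at most $e^{-t}$. For a given $g$, the least $\nu$ with $\rho(g)\le2^\nu r_0^2$ satisfies $2^\nu r_0^2/2\le\rho(g)+r_0^2$. Hence
$$F_n\log(g/f)\le-\rho(g)+r_0^2\le-H^2(g)/12+r_0^2.\qquad∎$$

### C.2. Parts (i) and (ii)

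We follow the usual argument for penalized model selection [13]. Put $\kappa_d=2C_0+1$. Let $\mathfrak M$ be either $\mathfrak M_n$ or a single degree with $V_n\le n$. In the second case take $\kappa=\kappa_d$. Let $\hat{\boldsymbol m}$ be selected from $\mathfrak M$ as in (1), and define
$$\xi=\max_{\boldsymbol m\in\mathfrak M}\sup_{g\in\mathcal F_{\boldsymbol m}}\Big\{nF_n\log(g/f)+\frac n{12}H^2(g)-2C_0V_n(\boldsymbol m)\Big\}_+ .$$
The series $\sum_{\boldsymbol m}W^{-3}$ converges, so $\sum_{\boldsymbol m}e^{-V_n(\boldsymbol m)}\le\sum_{\boldsymbol m}e^{-W}\le C$. Lemma C.1 with $t=V_n(\boldsymbol m)+z$ then gives
$$\Pr(\xi>C_0z)\le Ce^{-z},\qquad z\ge0.\tag{16}$$
By the definition of $\hat{\boldsymbol m}$, for every $\boldsymbol m\in\mathfrak M$ and $g\in\mathcal F_{\boldsymbol m}$,
$$\frac n{12}H^2(\hat f_{\hat{\boldsymbol m}})+V_n(\hat{\boldsymbol m})\le\xi+\kappa V_n(\boldsymbol m)+nF_n\log(f/g).\tag{17}$$
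Taking expectations, and using $V_n\ge1$,
$$\mathrm EH^2(\hat f_{\hat{\boldsymbol m}})+\mathrm EV_n(\hat{\boldsymbol m})/n\le C\kappa\min_{\mathfrak M}R_n.\tag{18}$$
For a fixed degree with $V_n>n$, the Hellinger bound follows from $H^2\le2$. This proves both Hellinger bounds.

Now suppose $M=\|f\|_\infty<\infty$, and note that $M\ge1$. For a fixed degree,
$$\mathrm E\Delta_{\boldsymbol m}^2\le\sum_{\boldsymbol a}h_{\boldsymbol a}/n\le CMW/n.$$
So (10) gives the MISE bound in (i).

For (ii) we need a bound uniform in $\boldsymbol m$. We have $\Delta_{\boldsymbol m}=\sup(F_n-F)\varphi$, over the functions $\varphi$ that are constant on cells and have $\|\varphi\|_2\le1$. These satisfy $F\varphi^2\le M$, and $|\varphi|\le CW$ by (8). Apply (3) with $t=z+3\log W$ and sum over $\boldsymbol m$. With probability at least $1-Ce^{-z}$, for all $\boldsymbol m$,
$$\Delta_{\boldsymbol m}^2\le C\Big\{\frac{M(W+z)}n+\frac{W^2(z+\log W)^2}{n^2}\Big\}.\tag{19}$$
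On $\mathfrak M_n$ we have $W\le n/\log^2n$, so the right side is at most
$$C\{MW/n+Mz/n+(z-\log n)_+^2\}.$$
Integrating the tail gives $\mathrm E\max_{\mathfrak M_n}(\Delta_{\boldsymbol m}^2-CMW/n)_+\le CM/n$. Hence $\mathrm E\Delta_{\hat{\boldsymbol m}}^2\le CM\,\mathrm EV_n(\hat{\boldsymbol m})/n$. Together with (10) and (18), this proves the MISE bound in (ii).

The $\chi^2$ bounds follow from $D^2(g)\le\|g-f\|_2^2/\inf f$.

### C.3. Part (iii)

Constants here may depend on $\epsilon$. When $1/2\le f\le3/2$, truncating an estimator to $[1/2,3/2]$ does not increase any of the three losses, and it makes them comparable. So it suffices to treat squared $L^2$ loss.

Let $a^2=\epsilon/(84d)$ and $N_j=\max\{1,\lfloor a\min(m_j,\sqrt{m_j\log n})\rfloor\}$. Then $N_j\le m_j$ and
$$\exp\Big(21\sum_jN_j^2/m_j\Big)\le e^{21d}n^{\epsilon/4}.\tag{20}$$
Consider the indices $\boldsymbol l$ with $l_j\in\{1,5,9,\dots\}$ and $l_j\le N_j$. Their number $J$ satisfies $cV_n(\boldsymbol m)\le J\le V_n(\boldsymbol m)$. Write $1-2t_j=\cos\theta_j$. For $\omega\in\{\pm1\}^J$ and $0<\sigma\le1$, put
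$$f_\omega=1+\frac\sigma{\sqrt n}\sum_{\boldsymbol l}\omega_{\boldsymbol l}\prod_j\cos(l_j\theta_j).$$
This is a polynomial of degree at most $N_j$ in $t_j$. It integrates to one because the $l_j$ are odd.

The partial derivatives of the sum with respect to the $\theta_j$ are at most $n^2$. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that the sum has uniform norm at most $C\sqrt{J\log n}$ for all $\omega$ in a symmetric set $\Omega$ containing at least half of the sign vectors. For these $\omega$,
$$\|f_\omega-1\|_\infty\le Cn^{-\epsilon/2}\sqrt{\log n}.$$
By Lemma A.1 and (20), the Bernstein coefficients of $f_\omega-1$ tend to zero uniformly. So for large $n$ and $\omega\in\Omega$, we have $f_\omega\in\mathcal F_{\boldsymbol m}$ and $1/2\le f_\omega\le3/2$.

In each coordinate, $\frac12\sin^2\theta\,d\theta\le dt\le\frac12d\theta$. The functions $\cos l\theta$, $l=1,5,9,\dots$, are orthogonal under both outer measures, with norms bounded above and below. Hence $\|f_\omega-f_{\omega'}\|_2^2$ is comparable to $\sigma^2/n$ times the Hamming distance between $\omega$ and $\omega'$.

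A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ points. Greedy selection, or the choice of a pair $\pm\omega$, gives at least $\max(2,e^{J/8}/2)$ points of $\Omega$ at mutual distance at least $J/4$. The corresponding densities are at squared $L^2$ distance at least $c\sigma^2J/n$. The Kullback–Leibler divergences between their $n$-fold products are at most $C\sigma^2J$.

For a small constant $\sigma$, the two-point bound and Fano's inequality [19, Theorems 2.2 and 2.5] give a minimax risk of at least $cJ/n$. ∎

## Appendix D. Proof of Theorem 3.2

### D.1. Part (i)

Choose an integer $m'\ge\max\{m_*,(2\Lambda)^{2/k}\}$. For each $f\in\mathcal A$ there is $q\in\mathcal F_{(m',\dots,m')}$ with
$$f/2\le q\le3f/2.\tag{21}$$
In particular $f\le2(m'+1)^d$, and $f\ge\frac23\,4^{-dm'}$ on $[1/4,3/4]^d$.

Let all $m_j=\lceil r_n^{-1/k}\rceil$. Then $V_n(\boldsymbol m)\le Cnr_n$, so $\boldsymbol m\in\mathfrak M_n$ for large $n$. The approximant $g$ in (A.1) satisfies
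$$\mathrm{KL}(g)\le\chi:=\int(f-g)^2/g\le Cr_n.$$
Theorem 3.3 now gives the bounds on $\mathrm EH^2$ and MISE.

Since $F(f/g)=1+\chi$, Markov's inequality gives $nF_n\log(f/g)\le n\chi+z$ except with probability at most $e^{-z}$. Take $z=2\log n$ here and in (16) and (19). By (17) and (10),
$$H^2(\hat f)+\|\hat f-f\|_2^2\le Cr_n$$
except with probability at most $Cn^{-2}$. The Borel–Cantelli lemma gives the almost sure statement. Dividing by $\inf f$ gives the statements about $D^2(\hat f)$.

It remains to treat clipping. We show that (21) implies, for any estimator $\hat f$ and all $n$ with $\lambda_n\ge dm'$,
$$\mathrm ED^2(\hat f^{\mathrm c})\le C\{\mathrm EH^2(\hat f)+(\log n)^{2d}/n\},\tag{22}$$
where $C$ depends only on $d$ and $m'$. This suffices, since $(\log n)^{2d}/n=o(r_n)$.

The derivative of $\log b_{m'i}(t)$ with respect to $\operatorname{logit}t$ is $i-m't$. So $\log q$ is $m'$-Lipschitz in each logit coordinate. On a box $Q$ of Section 2.4, $q$ therefore varies by a factor of at most $e$, and $f$ by a factor of at most $3e<9$. Put $h=F(Q)/|Q|$, so that $h/9\le f\le9h$ on $Q$. There are two cases.

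- If $|\check h-h|\le h/2$, then $f\le18\check h\le243f$. So $f^\circ$ lies between $f$ and $\hat f$ and is at most $243f$. Hence $(f^\circ-f)^2/f\le C(\sqrt{\hat f}-\sqrt f)^2$.
- Otherwise $|f^\circ-f|\le18\check h+9h\le72|\check h-h|$. Hence $(f^\circ-f)^2/f\le C(\check h-h)^2/h$.

Each box has $\mathrm E\int_Q(\check h-h)^2/h\le1/n$. Outside the boxes, $(f^\circ-f)^2/f=f\le C$, and that region has volume at most $2d/n$. Thus $\mathrm ED^2(f^\circ)$ obeys the bound in (22).

Let $w=\int f^\circ$. The Cauchy–Schwarz inequality gives $(1-w)^2\le D^2(f^\circ)$. If $w\ge1/2$, then
$$D^2(\hat f^{\mathrm c})=\{D^2(f^\circ)-(1-w)^2\}/w^2\le4D^2(f^\circ).$$
If $w<1/2$, then $D^2(f^\circ)\ge1/4$, while $D^2(\hat f^{\mathrm c})\le C$ by the lower bound for $f$ on $[1/4,3/4]^d$. This proves (22).

### D.2. Part (ii)

As in Section C.3, it suffices to treat squared $L^2$ loss. We use Assouad's method [19] on a sequence of scales.

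Fix a smooth $\phi$ supported in $(0,1)^d$, with $\int\phi=0$ and $\|\phi\|_\infty=1$. Let $\eta>0$ be a small constant and let $n$ be large. For $\nu\ge0$ put
$$n_\nu=n^{2^\nu},\qquad M_\nu=r_{n_\nu}^{-1/k},\qquad N_\nu=\big\lceil\sqrt{M_\nu\log n_\nu}\,\big\rceil .$$
Then $N_\nu^d\ge n_\nu r_{n_\nu}$, $M_{\nu+1}^{-k/2}\le M_\nu^{-k/2}/2$ and $\log n_\nu\le C\log M_\nu$. For signs $\omega=(\omega_{\nu\boldsymbol l})$ define
$$h_\nu(\boldsymbol t)=\eta M_\nu^{-k/2}\sum_{\boldsymbol l\in\{0,\dots,N_\nu-1\}^d}\omega_{\nu\boldsymbol l}\,\phi(N_\nu\boldsymbol t-\boldsymbol l),\qquad f_\omega=1+\sum_{\nu\ge0}h_\nu .$$
Each $f_\omega$ is a density with values in $[1/2,3/2]$. Below, $C$ does not depend on $\eta$, $n$ or $\omega$.

*Membership in $\mathcal A$.* Since the models are nested, it suffices to consider equal degrees $m$. If $m<M_0$, the uniform density has relative error at most $4\eta m^{-k/2}$.

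Suppose $M_\nu\le m<M_{\nu+1}$, and put $h=1+\sum_{\mu\le\nu}h_\mu$. Then $\|f_\omega-h\|_\infty\le2\eta m^{-k/2}$. For $\boldsymbol s=(k,\dots,k)$,
$$\|h-1\|_{\boldsymbol s}\le C\eta\sum_{\mu\le\nu}M_\mu^{-k/2}N_\mu^k\le C\eta\sum_{\mu\le\nu}(\log n_\mu)^{k/2}\le C\eta(\log m)^{k/2}.$$
Thus $h$ satisfies (2) with $\Lambda_0=C\eta(\log m)^{k/2}$.

Take $U=\{km\log m/(168d)\}^{k/2}$. When $n$ is large, so is every $m\ge M_0$, and
$$\Lambda_0\ge3/2,\qquad U\ge U_0,\qquad2\Lambda_0\le U^\gamma,\qquad84d\,U^{2/k}/\log U\le m.$$
By Lemma A.2, $P_U$ has positive Bernstein coefficients in degree $m$. Also $\|P_U-f_\omega\|_\infty\le C\eta m^{-k/2}$. By (4), $f_\omega\in\mathcal A'$ if $\eta$ is small.

*The lower bound.* Give the signs independent uniform distributions. Fix $\nu$ and consider samples of size $n_\nu$. Changing one sign $\omega_{\nu\boldsymbol l}$ changes the density by a squared Hellinger distance of at most
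$$C\eta^2r_{n_\nu}N_\nu^{-d}\le C\eta^2/n_\nu.$$
For small $\eta$, the two sample distributions are therefore within total variation $1/2$. So any guess of this sign is wrong with probability at least $1/4$, even if all other signs are known.

Use as the guess the sign of
$$\int\Big(\tilde f_{n_\nu}-1-\sum_{\mu\ne\nu}h_\mu\Big)\phi(N_\nu\boldsymbol t-\boldsymbol l)\,d\boldsymbol t.$$
If it is wrong, the Cauchy–Schwarz inequality shows that the corresponding cube contributes at least $\eta^2\|\phi\|_2^2\,r_{n_\nu}N_\nu^{-d}$ to $\|\tilde f_{n_\nu}-f_\omega\|_2^2$.

The fraction of wrong guesses lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. For every $\nu$, this gives
$$\mathrm E_\omega\Pr\nolimits_{f_\omega}\{\|\tilde f_{n_\nu}-f_\omega\|_2^2\ge cr_{n_\nu}\}\ge1/8 .$$
The case $\nu=0$ is the first assertion. By the reverse Fatou lemma, the limit superior of these probabilities as $\nu\to\infty$ has mean at least $1/8$ over $\omega$. Some $\omega$ therefore satisfies the second assertion.

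### D.3. Part (iii)

The function $1/f$ fails to be integrable on one of the $2^d$ corner cubes of side $1/2$. By reflection we may take this cube to be $[0,1/2]^d$.

With positive probability, all observations lie in $\prod_j(0,1/(m_j+1))$. On that box $\beta_{\boldsymbol m\boldsymbol 0}$ is strictly larger than every other component, so $\hat f_{\boldsymbol m}=\beta_{\boldsymbol m\boldsymbol 0}$. This density is bounded away from zero on $[0,1/2]^d$. Hence $D^2(\hat f_{\boldsymbol m})=\int\beta_{\boldsymbol m\boldsymbol 0}^2/f-1=\infty$ with positive probability. ∎

## Appendix E. Proof of Theorem 3.4

In each case $f$ is bounded, and Lemma 3.1 gives (21) for some $m'$. By Theorem 3.3(ii) and (22), it suffices to find $\boldsymbol m\in\mathfrak M_n$ with $R_n(\boldsymbol m)$ of the stated order. The degrees below belong to $\mathfrak M_n$ for large $n$.

(i) In Lemma 3.1 take $U=n^{\bar s/(2\bar s+d)}$ and $m_j=\lceil CU^{2/s_j}/\log U\rceil$. Since $\log U\asymp\log n$,
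$$V_n(\boldsymbol m)\le\prod_j\sqrt{m_j\log n}\le CU^{d/\bar s}.$$
Therefore $R_n(\boldsymbol m)\le C(U^{-2}+U^{d/\bar s}/n)\le Cn^{-2\bar s/(2\bar s+d)}$.

(ii) The Chebyshev coefficients of $f_0$ decay geometrically. So for some $a>0$ there are polynomials $P_l$, of degree at most $l$ in each variable, with $\|f_0-P_l\|_\infty\le Ce^{-al}$. Take $N=\lceil a^{-1}\log n\rceil$ and $m=\lceil(1+42d/a)N\rceil$. Then $21dl^2/m\le al/2$ for $l\le N$.

Apply Lemma A.1 to each $P_l-P_{l-1}$. The Bernstein coefficients of $P_N$ in degree $(m,\dots,m)$ differ from its values at the grid points by at most
$$C\sum_{l=1}^Ne^{-al}\big(e^{21dl^2/m}-1\big)\le\frac Cm\sum_{l\ge1}l^2e^{-al/2}=O(1/m).$$
They are therefore positive for large $n$. Multiply $P_N$ by $q$ and apply (4). This gives degrees $m_j=O(\log n)$ and $g\in\mathcal F_{\boldsymbol m}$ with $\mathrm{KL}(g)=O(n^{-2})$. Hence $R_n(\boldsymbol m)=O((\log n)^d/n)$.

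(iii) If $f\in\mathcal F_{\boldsymbol m}$, then $R_n(\boldsymbol m)\le\prod_jm_j/n$. ∎
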